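# Approximate Counting of Falsifying Repairs: A Dichotomy for Self-Join-Free Queries under LHS Chain Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inconsistent database has many repairs, and the fraction of them that entail a query measures how far its answer can be trusted. For functional dependencies (FDs) with a left-hand side (LHS) chain, a class that includes primary keys, this fraction admits a fully polynomial-time randomized approximation scheme (FPRAS). Such a scheme cannot tell a certain answer from a nearly certain one. To do so, one must approximate the number of repairs that *falsify* the query.

We classify this problem, in data complexity, for every set of FDs with an LHS chain and every self-join-free conjunctive query. If a syntactic condition that can be tested in polynomial time holds, the problem admits an FPRAS. Otherwise it admits none, unless counting independent sets in bipartite graphs does. The approximable side contains queries for which exact counting is #P-complete, and the other side contains queries whose certain answers are first-order definable. The algorithm combines an accelerated form of cycle popping with a variance inequality that survives the nesting of Markov chains.

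## 1 Introduction

A database that violates its integrity constraints can still be queried. Arenas, Bertossi and Chomicki [1] proposed to look at its *repairs*, which for FDs are its maximal consistent subsets. An answer is *certain* if every repair entails it. A finer measure is its *relative frequency*, the fraction of repairs that entail it.

### 1.1 Consistent Query Answering and Falsifying Repairs

The two notions meet when the relative frequency is close to one, and this is where an approximation of it says least.

**Example 1.** Consider the relations $\mathit{Emp}(\underline{\text{name}},\text{dept})$ and $\mathit{Dept}(\underline{\text{dept}},\text{city})$, with keys underlined, and ask whether somebody works in Paris. Suppose that $n$ employees work in $n$ different departments, each recorded both in Paris and in Rome. Exactly one of the $2^n$ repairs falsifies the query. After deleting one Rome fact, none does. The estimate "the relative frequency is 1" is correct up to a negligible relative error in both cases. ∎

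The informative quantity is the number of falsifying repairs. A relative approximation of it decides certainty, and gives the order of magnitude of the doubt that remains.

### 1.2 Counting Database Repairs

The following is known about conjunctive queries (CQs) and self-join-free CQs (SJFCQs).

* For primary keys and SJFCQs, Koutris and Wijsen [16] classified the problem of deciding whether a falsifying repair exists.
* Maslowski and Wijsen [18] proved an FP/#P-complete dichotomy for exact counting in the same setting. Calautti, Livshits, Pieris and Schneider [6] extended the dichotomy for entailing repairs to all FDs.
* For FDs with an LHS chain, all repairs can be counted in polynomial time [17], and the repairs that entail a CQ admit an FPRAS [6]. Subtraction gives no relative guarantee for the falsifying repairs.
* On tuple-independent probabilistic databases, negation is known to obstruct approximation; see Ré and Suciu [19] and Khanna, Roy and Tannen [15]. Repairs differ from that model in two ways: conflicting facts exclude each other, and the probabilities are dictated by the data.

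### 1.3 Main Research Question

***Research Question:*** *For which sets of FDs with an LHS chain, and which SJFCQs, does the number of falsifying repairs admit an FPRAS?*

### 1.4 Summary of Contributions

We answer the question by a syntactic condition called *tameness* (Theorem 1). Tame cases admit an FPRAS. The others admit none unless #BIS, the problem of counting independent sets in bipartite graphs, does. Here are four examples under primary keys, where $c$ is a constant.

| Query | Counting falsifying repairs |
|---|---|
| $Q_1 = R(\underline x,y),\,S(\underline y,c)$ | FPRAS |
| $Q_2 = R(\underline x,y),\,S(\underline y,c,z)$ | no FPRAS unless NP ⊆ BPP |
| $Q_3 = R(\underline x,y),\,S(\underline y,z),\,T(\underline z,x)$ | FPRAS |
| $Q_4 = R(\underline x,c),\,S(\underline{x,y}),\,T(\underline y,c)$ | no FPRAS unless #BIS has one |

Exact counting is #P-complete for all four [18], while certainty is first-order definable for $Q_2$ [16]. The new boundary therefore differs from both known ones.

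The query of Example 1 is $Q_1$, and $Q_2$ only adds a column that the query ignores. This column matters because a fact $S(b,c)$ lies either in all repairs or in at most half of them. With the extra column, the proportion of repairs containing some $S(b,c,\cdot)$ can be arbitrarily close to one.

The algorithm rests on two general results.

* Theorem 2 approximates the probability of avoiding a *traceable* family of bounded-size patterns, such as a list of short cycles in a random functional graph. Such families are extremal instances of partial rejection sampling [12], which generalizes Wilson's cycle popping [22]. The closest algorithm we know is that of Guo and Jerrum [11], which avoids 2-cycles when each vertex of an undirected graph picks a uniform neighbour. We need no bound on the running time of the popping process.
* Theorem 3 handles a bounded number of nested families of this kind. It uses the bound of one half mentioned above, and a variance inequality that passes from each layer to the next with no loss in its constant.

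**Roadmap.** Sections 2 and 3 fix the notation and the problem. Section 4 translates FDs with an LHS chain into independent choices. Section 5 proves the dichotomy from Theorems 2 and 3, and Section 6 proves Theorem 3. Section 7 concludes. Theorem 2 is proved in the appendix.

## 2 Preliminaries

**Databases and FDs.** A database $D$ is a finite set of facts. It satisfies the FD $R:X\to Y$ if any two $R$-facts that agree on the attributes $X$ also agree on $Y$. A *repair* of $D$ w.r.t. a set $\Sigma$ of FDs is a maximal subset of $D$ that satisfies $\Sigma$. We say that $\Sigma$ has an *LHS chain* if, up to equivalence, the left-hand sides of the FDs of each relation are linearly ordered by inclusion. Such an equivalent set can be found in polynomial time [17, 6].

**Conjunctive Queries.** A Boolean SJFCQ $Q$ is a finite set of atoms, built from variables and constants, with distinct relation names. A database *entails* $Q$ if some valuation maps every atom to one of its facts, and *falsifies* $Q$ otherwise. A *liaison variable* is one that occurs more than once in $Q$. Non-Boolean queries are covered by substituting the candidate answer.

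**Approximation.** We write $a\approx_\varepsilon b$ if $e^{-\varepsilon}b\le a\le e^{\varepsilon}b$. An *FPRAS* for $f$ returns, with probability at least $1-\delta$, a number that is $\approx_\varepsilon f(x)$, in time polynomial in $|x|$, $1/\varepsilon$ and $\log(1/\delta)$. Estimates of probabilities are always clipped to $[0,1]$.

For $a,b\in[0,1]$, let $a\oplus b=a+b-ab$. This operation is monotone, and $(ca)\oplus(cb)\ge c\,(a\oplus b)$ for $c\in[0,1]$. Hence, for numbers in $[0,1]$,
$$a'\approx_\varepsilon a\ \text{ and }\ b'\approx_\varepsilon b\quad\Longrightarrow\quad a'\oplus b'\approx_\varepsilon a\oplus b. \tag{1}$$

## 3 Problem of Interest

Fix a set $\Sigma$ of FDs and an SJFCQ $Q$.

> PROBLEM: $\#\mathsf{Falsify}(\Sigma,Q)$
>
> INPUT: A database $D$
>
> OUTPUT: The number of repairs of $D$ w.r.t. $\Sigma$ that falsify $Q$

Our lower bounds refer to #BIS, a standard benchmark for which no FPRAS is known [9]. If NP ⊆ BPP, then every function in #P has an FPRAS [9]. So a problem with no FPRAS unless NP ⊆ BPP also has none unless #BIS has one.

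## 4 LHS Chain Functional Dependencies

**Building Database Repairs.** Let the FDs of a relation $R$ have left-hand sides $L_1\subseteq L_2\subseteq\cdots$. Let $Y_i$ be the set of attributes determined by $L_i$, and let $X_i=L_i\cup Y_{i-1}$, where $Y_0=\emptyset$. Discard the indices with $X_i=Y_i$ and renumber. The FDs of $R$ are then equivalent to $X_1\to Y_1,\dots,X_h\to Y_h$, where $h\ge 0$ and
$$X_1\subsetneq Y_1\subsetneq X_2\subsetneq\cdots\subsetneq X_h\subsetneq Y_h .$$
Let $X_{h+1}$ be the set of all attributes of $R$.

A *block* (resp. *subblock*) of level $i$ is a maximal set of $R$-facts that agree on $X_i$ (resp. $Y_i$). These sets form the blocktree used in [6]. A repair takes one subblock in each block of level 1, one subblock in each block of level 2 inside those, and so on. The number of repairs of each block and subblock is thus computed by sums and products.

Let every block, of every level, independently *pick* one of its subblocks with probability proportional to its number of repairs. The facts all of whose subblocks are picked form a uniformly random repair. A subblock of level $h$ is consistent, so blocks of level $h$ pick uniformly.

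We record this structure in a simpler object.

**Definition 1 (Skeleton).** A *skeleton* $q$ is a finite set of atoms $F$, each with a finite set $V_F$ of variables. Some atoms are *uncertain* and have a *key* $K_F\subseteq V_F$. Some of the uncertain atoms are marked *uniform*.

An *instance* $\mathcal I$ gives each atom $F$ a finite set of tuples, that is, maps from $V_F$ to constants. The tuples of an uncertain atom $F$ are grouped into blocks by their values on $K_F$. They have positive rational probabilities, with sum at most 1 in each block. If $F$ is uniform, each of these probabilities is either 1 or at most $1/2$.

Each block independently makes at most one of its tuples *present*, with the given probabilities. Tuples of the other atoms are always present. A *witness* is a valuation whose restriction to each $V_F$ is a present tuple of $F$. We write $\mathsf{fail}(q,\mathcal I)$ for the probability that there is no witness. ∎

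**The Skeleton of a Query.** Let $\alpha$ be the $R$-atom of $Q$. For a set $X$ of attributes, let $\mathrm{var}(X)$ be the set of variables that $\alpha$ has at $X$. A level $i\le h$ is *relevant* if $\alpha$ has a constant or a liaison variable outside $X_i$. The relevant levels are $1,\dots,\ell$ for some $\ell\ge0$. The skeleton $q(\Sigma,Q)$ contains, for each $\alpha\in Q$:

* for $1\le i\le\ell$, an uncertain atom $\alpha_i$ with key $\mathrm{var}(X_i)$ and variables $\mathrm{var}(Y_i)$, which is uniform iff $i=h$;
* an atom $\alpha_0$, not uncertain, with variables $\mathrm{var}(X_{\ell+1})$.

**Lemma 1.** *Given $D$, one can compute in polynomial time an instance $\mathcal I$ of $q=q(\Sigma,Q)$ such that $\mathsf{fail}(q,\mathcal I)$ is the fraction of repairs of $D$ that falsify $Q$.*

*Proof.* The tuples of $\alpha_i$ are the maps under which $\alpha$ agrees on $Y_i$ with some fact. Each identifies a subblock, and receives the probability that this subblock is picked. The tuples of $\alpha_0$ are the maps under which $\alpha$ agrees on $X_{\ell+1}$ with some fact.

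The first $\ell$ subblocks of a fact are picked iff the repair contains a fact that agrees with it on $X_{\ell+1}$. Outside $X_{\ell+1}$, the atom $\alpha$ has only variables that occur once in $Q$. So there is a witness iff the repair entails $Q$. ∎

## 5 Approximate Counting

Our main result uses conditions (T1) and (T2) of Definition 2 below.

**Theorem 1.** *Let $\Sigma$ be a set of FDs with an LHS chain, and let $Q$ be an SJFCQ.*

1. *If $q(\Sigma,Q)$ satisfies (T1) and (T2), then $\#\mathsf{Falsify}(\Sigma,Q)$ admits an FPRAS.*
2. *If it violates (T1), then $\#\mathsf{Falsify}(\Sigma,Q)$ admits no FPRAS unless #BIS does.*
3. *If it violates (T2), then $\#\mathsf{Falsify}(\Sigma,Q)$ admits no FPRAS unless NP ⊆ BPP.*
4. *Both conditions can be tested in time polynomial in the size of $\Sigma$ and $Q$.*

### 5.1 Query Tameness

Fix a skeleton $q$. Its *graph* has the variables as vertices, two being adjacent if they occur in a common atom.

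A set $S$ of variables *respects* an uncertain atom $F$ if $K_F\subseteq S$ implies $V_F\subseteq S$. It is *closed* if it respects every uncertain atom. Let $\mathrm{cl}(S)$ be the least closed superset of $S$. Let $\mathrm{cl}_{-F}(S)$ be the least superset that respects every uncertain atom other than $F$. Both operators also underlie the attack graphs of [16]. We write $C_F=\mathrm{cl}(K_F)$.

An uncertain atom $F$ is *lazy* if it is uniform and $V_F\subseteq\mathrm{cl}_{-F}(K_F)$. For uncertain atoms $F$ and $G$, we always have $\mathrm{cl}(K_G\cap C_F)\subseteq C_F\cap C_G$. We say that $G$ *selects* $F$ if this inclusion is strict.

**Definition 2 (Tameness).** A skeleton is *tame* if, for all uncertain atoms $F$ and $G$:

* **(T1)** every path from $C_F$ to $C_G$ meets $C_F\cap C_G$;
* **(T2)** if $G$ selects $F$, then $C_F\subseteq C_G$ and $F$ is lazy. ∎

The definition involves only closures and reachability, which proves item (4) of Theorem 1.

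**Example 2.** In $Q_1$ we have $C_R=\{x,y\}$ and $C_S=\{y\}$. The atom $R$ selects $S$, which is lazy because $V_S=K_S$. In $Q_2$ the variable $z$ prevents $S$ from being lazy. In $Q_3$ all closures coincide and no atom selects another. The query $Q_4$ violates (T1). The query $R(\underline x,y,z),S(\underline y,z)$ violates (T2), but becomes tame when the atom $S'(\underline y,z)$ is added. ∎

**Lemma 2.** *Let $F,F',G$ be uncertain atoms.*

1. *If $S$ is closed and $C_F\not\subseteq S$, then $C_F\setminus S$ is connected and meets $K_F$.*
2. *Under (T1), one of $C_F\cap C_G$ and $C_{F'}\cap C_G$ contains the other.*

*Proof.* (1) The set $K_F\setminus S$ is a nonempty clique. Compute $C_F$ from $K_F$ one atom at a time. If an atom $H$ adds a variable outside $S$, then $K_H\not\subseteq S$. So the new variable is adjacent to an earlier one outside $S$.

(2) Otherwise $C_G$ contains some $z\in C_F\setminus C_{F'}$ and some $z'\in C_{F'}\setminus C_F$. By (1), a path joins them outside the closed set $C_F\cap C_{F'}$. This contradicts (T1). ∎

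**Lemma 3 (Layers).** *Let $q$ be tame and have an uncertain atom. There are closed sets $Z_1\subsetneq\dots\subsetneq Z_m$, with $Z_1=\bigcap_F C_F$, such that the layers $\mathcal L_i=\{F: C_F=Z_i\}$ satisfy the following.*

1. *For $i<m$, the layer $\mathcal L_i$ is nonempty and its atoms are lazy.*
2. *Every uncertain atom $G$ outside $\mathcal L_1,\dots,\mathcal L_{m-1}$ has $\mathrm{cl}(K_G\cap Z_m)=Z_m$.*
3. *Every uncertain atom whose key is contained in $Z_i$ lies in one of $\mathcal L_1,\dots,\mathcal L_i$.*

*Proof.* Let $\mathcal U_1$ be the set of uncertain atoms. Given $\mathcal U_i\ne\emptyset$, let $Z_i=\bigcap_{F\in\mathcal U_i}C_F$. If $\mathrm{cl}(K_G\cap Z_i)=Z_i$ for all $G\in\mathcal U_i$, stop with $m=i$.

Otherwise fix $G\in\mathcal U_i$ for which this fails. Then $G\notin\mathcal L_i$. If $C_F\cap C_G=Z_i$, then $K_G\cap C_F=K_G\cap Z_i$, so $G$ selects $F$. By (T2), such an $F$ is lazy and lies in $\mathcal L_i$. Every atom of $\mathcal L_i$ is such an $F$, and Lemma 2(2) provides one in $\mathcal U_i$.

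Put $\mathcal U_{i+1}=\mathcal U_i\setminus\mathcal L_i$, which contains $G$. If $Z_{i+1}=Z_i$, then Lemma 2(2) would provide such an $F$ in $\mathcal U_{i+1}$, which is impossible. This gives (1) and (2). For (3), an atom of $\mathcal U_i$ with key in $Z_i$ has closure $Z_i$. ∎

### 5.2 The Tractable Side

Consider independent random *coordinates*, each with an explicit list of values of positive rational probability. A *pattern* is a nonempty partial assignment of values to coordinates. It *occurs* if the coordinates take these values. Two patterns *disagree* on a coordinate if they give it different values.

**Definition 3 (Traceability).** A family of patterns is *traceable* if the following holds for every nonempty $s$ that is strictly contained in a member. Some coordinate outside $\mathrm{dom}(s)$ belongs to the domain of every member that contains $s$. ∎

Subfamilies of a traceable family are traceable. Moreover,
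$$\text{distinct members that share a coordinate disagree on some coordinate.}\tag{2}$$
Otherwise their intersection $s$ would violate the definition.

**Theorem 2.** *Fix $k$. Given a traceable family of patterns of size at most $k$, the probability that none of them occurs admits an FPRAS.*

**Definition 4 (Cascade).** Partition the coordinates into layers $1,\dots,m$. Take a rooted tree of depth at most $m$ in which every node of depth $i\ge1$ has a pattern on layer $i$. The root is *alive*. Any other node is alive if its parent is alive and its pattern occurs. A set of nodes of equal depth is *feasible* if they are all alive with positive probability.

This structure is an *$m$-cascade* if, for every feasible set $P$ of depth $i-1$:

* **(C1)** the children of the nodes of $P$ have distinct patterns, which form a traceable family;
* **(C2)** if $i<m$, any two of these patterns that share a coordinate disagree on at least two coordinates.

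We also require that:

* **(C3)** every value used by a pattern of depth less than $m$ has probability 1 or at most $1/2$.

The *value* of the cascade is the probability that no node of depth $m$ is alive. ∎

**Theorem 3.** *Fix $m$ and $k$. The value of an $m$-cascade with patterns of size at most $k$ admits an FPRAS.*

Since all repairs can be counted exactly, item (1) of Theorem 1 follows from Lemma 1 and the next statement.

**Proposition 1.** *For every fixed tame skeleton $q$, the function $\mathcal I\mapsto\mathsf{fail}(q,\mathcal I)$ admits an FPRAS.*

*Proof.* We use induction on the number of variables plus the number of uncertain atoms. If no atom is uncertain, evaluate $q$ directly.

If the graph is disconnected, split $q$ into two skeletons with disjoint nonempty sets of variables. Closures are computed separately in the two parts, so both are tame. The required probability is the $\oplus$ of their failure probabilities, and (1) applies.

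Otherwise take the layers of Lemma 3 and put $Z=Z_m$.

*The residual skeleton.* Obtain $q'$ by removing the atoms of all layers and deleting the variables of $Z$ from the other atoms. It is smaller than $q$ if $Z\neq\emptyset$. If $Z=\emptyset$, then $m=1$, and Lemma 2(2) gives $F,G$ with $C_F\cap C_G=\emptyset$. By connectivity and (T1), one of these closures is empty. Then $\mathcal L_1\ne\emptyset$, and $q'$ is again smaller.

The closure of a set $S$ in $q'$ is $\mathrm{cl}(S\cup Z)\setminus Z$. For remaining uncertain atoms $F$ and $G$, the sets $C_F$, $C_G$ and $\mathrm{cl}(K_G\cap C_F)$ all contain $Z$, by Lemma 3(2). Passing to $q'$ just removes $Z$ from them. Lazy atoms stay lazy. Hence $q'$ is tame.

*The tree.* Below a root, let the nodes of depth $i$ be the valuations of $Z_i$, over the constants of $\mathcal I$, that restrict to a tuple of each atom in $\mathcal L_1,\dots,\mathcal L_i$. Parents are given by restriction. The coordinates of layer $i$ are the blocks of the atoms in $\mathcal L_i$. The pattern of a node states that its tuples for these atoms are present.

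For nodes $\theta,\theta'$ of depth $i$, let $\mathrm{Ag}(\theta,\theta')\subseteq Z_i$ be the set of variables on which they agree. By Lemma 3(3), this set respects every uncertain atom outside the first $i$ layers. It respects an atom $H$ in those layers unless $\theta$ and $\theta'$ use different tuples of the same block of $H$.

*Eliminating the residual atoms.* For $\theta$ of depth $m$, let $\mathcal I_\theta$ be the instance of $q'$ formed by the tuples that agree with $\theta$, with unchanged probabilities. Put $f_\theta=\mathsf{fail}(q',\mathcal I_\theta)$.

If $\theta\ne\theta'$ are both alive, then $\mathrm{Ag}(\theta,\theta')$ is a closed proper subset of $Z$. By Lemma 3(2), it contains $K_G\cap Z$ for no remaining uncertain atom $G$. So $\mathcal I_\theta$ and $\mathcal I_{\theta'}$ depend on disjoint sets of blocks, and
$$\mathsf{fail}(q,\mathcal I)=\mathbb E\prod_{\theta\text{ alive, of depth }m}f_\theta .$$

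Estimate each $f_\theta$ by induction. There are polynomially many nodes, so inverse-polynomial accuracy suffices. Add to the pattern of $\theta$ the condition that a new private bit equals 1, where the bit is 0 with the estimated probability $f_\theta$. If the estimate is 1, delete $\theta$ instead. With the estimates in place, the expectation above is the probability that no node of depth $m$ is alive. By Theorem 3, it remains to check that we have a cascade.

*The cascade conditions.* Condition (C3) holds since lazy atoms are uniform. Let $P$ be feasible of depth $i-1$. The agreement set of any two children of $P$ respects the atoms of the first $i-1$ layers.

Suppose that $i<m$ and that the patterns of two children $\theta\neq\theta'$ share a block. If they disagree nowhere, then $\mathrm{Ag}(\theta,\theta')$ is closed and contains a key whose closure is $Z_i$. This gives $\theta=\theta'$, a contradiction. If they disagree only on a block of $F$, then $\mathrm{Ag}(\theta,\theta')$ contains $\mathrm{cl}_{-F}(K_F)$ but not $V_F$. This contradicts the laziness of $F$. So (C2) holds and the patterns are distinct. For $i=m$, the private bits make them distinct.

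Finally, let $s$ be a nonempty proper part of the pattern of a child. If no other child's pattern contains $s$, any further coordinate of this pattern satisfies Definition 3.

Otherwise $s$ involves only blocks. Let $S\subsetneq Z_i$ be the set of variables on which all children whose pattern contains $s$ agree. It respects the first $i-1$ layers, and contains $V_F$ whenever $s$ assigns a block of $F$. As $C_F=Z_i$ for these atoms, $S$ is not closed. So some $H\in\mathcal L_i$ has $K_H\subseteq S$ and $V_H\not\subseteq S$. All these children use the same block of $H$, and $s$ does not assign it. This proves (C1). ∎

**Corollary 1.** *If $\Sigma$ has an LHS chain, $Q$ is an SJFCQ and $q(\Sigma,Q)$ is tame, then a falsifying repair, when one exists, can be sampled within total variation distance $\delta$ of uniform in time polynomial in $|D|$ and $1/\delta$.*

*Proof.* Fixing the pick of a block replaces the corresponding block of $\mathcal I$ by one tuple of probability 1, or removes it. The result is again an instance. So the picks can be sampled one at a time from their estimated conditional probabilities, as in [13]. ∎

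### 5.3 The Intractable Side

Let $q=q(\Sigma,Q)$. All our reductions use the same construction.

**Labelled Valuations.** We specify a set $\Theta$ of valuations of $q$, indexed by tuples of *labels*. Each label is *carried* by a fixed set of variables, and a valuation maps a variable to the list of the labels that it carries. Let $D_\Theta=\{\theta(\alpha):\theta\in\Theta,\ \alpha\in Q\}$, where the variables of $Q$ that are missing from $q$ receive one fixed constant.

In the instance of Lemma 1, the tuples of an atom $H$ are the restrictions to $V_H$ of the members of $\Theta$. Two observations follow.

* In a witness, adjacent variables that carry the same label give it the same value.
* If every label carried in $V_H$ is also carried in $K_H$, the blocks of $H$ are singletons. A label has this property whenever the set of variables not carrying it respects $H$.

We will call certain uncertain atoms *random*, at most one for each $\alpha\in Q$. All other uncertain atoms will have singleton blocks. Blocks of irrelevant levels have one subblock by construction. Every subblock at the level of a random atom $\alpha_i$ therefore has one repair, and the blocks of that level pick uniformly. We may then modify them in two ways.

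* **(M1)** Add to a block a fact that agrees with it on $X_i$ and has distinct fresh constants elsewhere. This creates a subblock with one repair. Since level $i$ is relevant, no match of $Q$ uses the new fact.
* **(M2)** If $i<h$, give a subblock exactly $M$ repairs, as follows. If level $i+1$ is relevant, add $M$ facts that agree with the subblock on $Y_i$, share fresh constants on $X_{i+1}\setminus Y_i$, and have distinct fresh constants elsewhere. No match uses them. Otherwise, add $M-1$ copies of one of its facts, with fresh constants outside $X_{i+1}$. The choice of copy does not affect $Q$.

**Proposition 2.** *If (T1) fails, then an FPRAS for $\#\mathsf{Falsify}(\Sigma,Q)$ yields one for #BIS.*

*Proof.* Take a shortest path from $C_F$ to $C_G$ that avoids $C_F\cap C_G$. Its inner vertices lie outside $C_F\cup C_G$. The two closures are incomparable, so $F$ and $G$ come from different atoms of $Q$.

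Given a bipartite graph, which we may assume has no isolated vertices, use one valuation for each edge $(a,b)$. The label $a$ is carried outside $C_G$, and $b$ is carried outside $C_F$. All blocks are singletons. The tuples of $F$ correspond to left vertices, and those of $G$ to right vertices. Apply (M1) to their blocks. The repairs now correspond bijectively to sets of vertices.

If both ends of an edge are present, its valuation is a witness. Conversely, let a witness use the tuple $a$ of $F$ and the tuple $b$ of $G$. By Lemma 2(1), all variables of $C_F\setminus C_G$ have left label $a$. Hence so does every vertex of the path except the last. Likewise the last vertex has right label $b$. The last two vertices occur in a common tuple, so $(a,b)$ is an edge.

The falsifying repairs thus correspond to the independent sets. ∎

**Proposition 3.** *If (T2) fails, then $\#\mathsf{Falsify}(\Sigma,Q)$ admits no FPRAS unless NP ⊆ BPP.*

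*Proof.* Let $F,G$ violate (T2). Put $B=\mathrm{cl}(K_G\cap C_F)$ and $U=K_G\cup B$, so that $U\cap C_F=B$. Choose $z\in(C_F\cap C_G)\setminus B$, and let $P$ be its connected component after deleting $U$. By Lemma 2(1), $P$ contains $C_F\setminus B$ and meets $K_F$.

Call an uncertain atom $H$ a *selector* if $P$ meets $V_H$ but not $K_H$. Since $z\in\mathrm{cl}(K_G)$ and $K_G\cap P=\emptyset$, the number $r$ of selectors is positive. A selector has $V_H\setminus U\subseteq P$, so $K_H\subseteq U$. Since $B$ is closed, $K_H\not\subseteq B$. Hence $K_H$ meets $K_G\setminus C_F$.

The random atoms are $F$ and the selectors. They come from different atoms of $Q$. Indeed, the keys of the levels after a selector meet $P$ and are not contained in $C_F$, and the keys of the levels after $F$ meet $P$.

Let $\Gamma$ be a graph with $n$ vertices, none isolated. We attach a number of *tests* to each edge. The valuations have labels $(e,w,j)$, where $e$ is a test and $w$ is an end of its edge. The label $e$ is carried outside $C_F$, and $w$ is carried on $P$. There are three cases for $j$.

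1. *$F$ is not uniform.* There is no label $j$. Each edge has $N$ tests.
2. *$F$ is uniform and $V_F\not\subseteq\mathrm{cl}_{-F}(K_G)$.* The label $j$ ranges over $1,\dots,M$ and is carried outside $\mathrm{cl}_{-F}(K_G)$. Each edge has $N$ tests.
3. *$F$ is uniform and $V_F\subseteq\mathrm{cl}_{-F}(K_G)$.* Then $C_F\subseteq C_G$, so $F$ is not lazy and $V_F\not\subseteq\mathrm{cl}_{-F}(K_F)$. The label $j$ is carried outside $\mathrm{cl}_{-F}(K_F)$, and equals a bit $j(e)$ fixed by the test. Each edge has $N$ tests for each value of this bit.

In every case, the uncertain atoms that are not random have singleton blocks. In case 2, the computation of $B$ never uses $F$, since $K_F\not\subseteq B$. So $U\subseteq\mathrm{cl}_{-F}(K_G)$, and selectors do not carry $j$.

Thus, in every case, a selector has one block for each test, with one tuple for each end of its edge. Apply (M1) to all these blocks. Say that $e$ *points to* $w$ if all $r$ selectors pick $(e,w)$. This has probability $\beta=3^{-r}$. A test points to at most one end, and different tests are independent. Put
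$$\gamma=\left(\frac{1-2\beta}{(1-\beta)^2}\right)^{N}\in(0,1).$$

A witness has a single label $w$ on the connected set $P$, and a single label $e$ on the clique $K_G\setminus C_F$. So $e$ points to $w$, and a tuple of $F$ with label $w$ is present.

In case 3, this tuple also has label $j(e)$. To see this, compute $\mathrm{cl}_{-F}(K_G)\supseteq V_F$ one atom at a time. The variables of $K_G$ that carry $j$ have label $j(e)$. Every atom other than $F$ that carries $j$ does so in its key, so this value propagates.

Conversely, when these conditions hold, the corresponding valuation of $\Theta$ is a witness.

*Cases 1 and 2.* Call $w$ *on* if a tuple of $F$ with label $w$ is present. Apply (M1) to all blocks of $F$. In case 1, also apply (M2) to their original subblocks. The vertices are then on independently, with odds $o=2^M-1$ if $K_F$ carries $j$, and $o=M$ otherwise.

A test whose edge has $i$ ends on produces no witness with probability $1-i\beta$. For a 3-regular graph $\Gamma$, the fraction of falsifying repairs is therefore
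$$(1+o)^{-n}\sum_{S\subseteq V(\Gamma)}\lambda^{|S|}\gamma^{e(S)},\qquad \lambda=o\,(1-\beta)^{3N},$$
where $e(S)$ counts the edges inside $S$.

Fix a constant $\Lambda\ge2$. Choose $N$ with $\gamma\le1/(3\Lambda)$, and then $M$ with $\Lambda\le\lambda\le3\Lambda$. This is possible because $o$ starts at 1 and grows by a factor of at most 3 when $M$ increases by one.

Let $a\ge n/4$ be the independence number of $\Gamma$. Since $\gamma\lambda\le1$ and $|S|-e(S)\le a$, the sum lies between $\lambda^a$ and $2^n\lambda^a$. An estimate within a factor of 2 thus determines $a$ with relative error $O(1/\log\Lambda)$. Approximating the independence number of 3-regular graphs within some constant factor greater than 1 is NP-hard [8], so a large $\Lambda$ gives the claim.

*Case 3.* The block of $F$ with label $w$ picks a uniform bit. An edge produces no witness with probability $(1-\beta)^{2N}$ if its ends pick different bits, and $(1-2\beta)^N$ otherwise. Up to a known factor, the number of falsifying repairs is $\sum_\sigma\gamma^{\mathrm{mono}(\sigma)}$. Here $\sigma$ ranges over the 2-colourings of $\Gamma$, and $\mathrm{mono}(\sigma)$ counts the monochromatic edges.

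Choose $N=O(n)$ with $\gamma\le2^{-n-3}$. An estimate within a factor of 2 then determines $\min_\sigma\mathrm{mono}(\sigma)$. This solves the maximum cut problem, which is NP-hard [10]. ∎

Propositions 2 and 3 are items (2) and (3) of Theorem 1.

## 6 Approximating the Value of a Cascade

We prove Theorem 3 by running a Markov chain on the first layer, with weights computed recursively. Its analysis needs a variance bound that holds through all the later layers.

### 6.1 Two Auxiliary Lemmas

A finite family $(f_j)$ of random variables is *2-bounded* if, for all reals $c_j$,
$$\mathrm{Var}\Big(\sum_j c_jf_j\Big)\le2\sum_jc_j^2\,\mathrm{Var}(f_j).$$
Changing signs and adding constants preserve this property. A family with pairwise nonpositive covariances has it, because
$$\sum_{i\ne j}c_ic_j\mathrm{Cov}(f_i,f_j)\le-\sum_{i\ne j}|c_ic_j|\,\mathrm{Cov}(f_i,f_j)\le\sum_jc_j^2\,\mathrm{Var}(f_j).$$
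The last step uses $\mathrm{Var}(\sum_j|c_j|f_j)\ge0$.

Events $E_v$ of probabilities $p_v$, indexed by the vertices of a graph, are *extremal* if $\Pr(\bigcap_{v\in I}E_v)$ equals $\prod_{v\in I}p_v$ for every independent set $I$, and is 0 for every other set. These numbers determine the joint distribution, which goes back to Shearer [21]. Let $\mathrm{void}(S)$ be the indicator that no $E_v$ with $v\in S$ occurs.

The next lemma is a known monotonicity property of the independence polynomial; see Scott and Sokal [20]. We include its proof.

**Lemma 4.** *Take an extremal family, condition on the events $E_v$ with $v\in J$, and reweight by $\prod_{v\notin J}(1-t_v\mathbf 1_{E_v})$, where $t_v\in[0,1]$. Assume that the total mass is positive. If $S$, $S'$ and $J$ are pairwise disjoint, then $\mathrm{void}(S)$ and $\mathrm{void}(S')$ have nonpositive covariance.*

*Proof.* After conditioning, the events adjacent to $J$ never occur, and the remaining events are extremal. So assume that $J=\emptyset$.

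Let $\Phi(t)=\mathbb E\prod_v(1-t_v\mathbf 1_{E_v})$, which is nonincreasing. Obtain $t^S$ by setting the entries in $S$ to 1, and $t-S$ by setting them to 0. We must show
$$\Phi(t^{S\cup S'})\,\Phi(t)\le\Phi(t^S)\,\Phi(t^{S'}).$$
We may assume that the left side is positive, so that all values of $\Phi$ used below are positive.

Let $u_1,\dots,u_d$ be the neighbours of $v$, and put $\rho_v(t)=\Phi(t-\{v,u_1,\dots,u_d\})/\Phi(t-\{v\})$. Expanding $\Phi$ over independent sets gives
$$\Phi(t)=\Phi(t-\{v\})\,\big(1-t_vp_v\rho_v(t)\big).$$
It follows that
$$\rho_v(t)=\prod_{i=1}^d\Big(1-t_{u_i}p_{u_i}\,\rho_{u_i}\big(t-\{v,u_1,\dots,u_{i-1}\}\big)\Big)^{-1}.$$
By induction on the number of vertices, $\rho_v$ is nondecreasing.

Hence $\Phi(t^{\{v\}})/\Phi(t)=(1-p_v\rho_v)/(1-t_vp_v\rho_v)$ does not increase when entries other than $t_v$ are raised. Raise the entries of $S$ one at a time, starting from $t$ and from $t^{S'}$, and multiply the resulting inequalities. ∎

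Now let $\nu$ be a probability measure on a finite set, and let $A_b$, for $b\in U$, be functions with values in $[0,1]$. For $I\subseteq U$, put $A_I=\prod_{b\in I}A_b$. The family $\Omega=\{I:\mathbb E_\nu A_I>0\}$ is closed under subsets. For $I\in\Omega$, let $\nu_I$ be $\nu$ reweighted by $A_I$. A subscript $I$ on an expectation, variance or covariance refers to $\nu_I$.

For $0<\lambda\le1$, let $\mu_\lambda(I)\propto\lambda^{|I|}\,\mathbb E_\nu A_I$. Let $L$ be the generator of the chain on $\Omega$ that removes each element at rate 1 and adds $b\notin I$ at rate $r_b(I)=\lambda\,\mathbb E_IA_b$. This chain is irreducible and reversible for $\mu_\lambda$.

The next proof uses the Bochner method of Boudou, Caputo, Dai Pra and Posta [4]; a related mixing criterion appears in [7]. The second part is a discrete analogue of the Brascamp–Lieb variance inequality [5].

**Lemma 5.** *Let $(f_j)$ be a possibly empty family of further functions. Suppose that, for every $I\in\Omega$, the $f_j$ together with the $A_b$, $b\notin I$, are 2-bounded under $\nu_I$. Then:*

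1. *$L$ has spectral gap at least $1-\lambda$;*
2. *$(f_j)$ is 2-bounded under the measure $\pi\propto\nu\prod_{b\in U}(1+A_b)$.*

*Proof.* For a function $g$ on $\Omega$, extended arbitrarily to all subsets of $U$, put $\nabla_bg(I)=g(I+b)-g(I)$. Below, $\mathbb E$ averages over $I\sim\mu_\lambda$, and sums inside $\mathbb E$ range over elements outside $I$. The Dirichlet form is
$$\mathcal D(g',g)=-\mathbb E[g'Lg]=\mathbb E\sum_br_b\nabla_bg'\,\nabla_bg.$$

Write $L=\sum_bL_b$, where $L_b$ changes only $b$. Then
$$\mathbb E(L_bg)^2=\sum_{I\not\ni b}\mu_\lambda(I)\,(r_b+r_b^2)(\nabla_bg)^2.$$

For $a\ne b$, group the terms of $\mathbb E[L_ag\,L_bg]$ into the squares $I,\ I+a,\ I+b,\ I+a+b$. Put $x=\nabla_ag(I)$, $y=\nabla_bg(I)$, $z=\nabla_a\nabla_bg(I)$ and $r_{ab}=\lambda^2\,\mathbb E_I[A_aA_b]$. The square contributes $\mu_\lambda(I)$ times
$$r_ar_b\,xy+r_{ab}\big[-x(y+z)-y(x+z)+(x+z)(y+z)\big]=(r_ar_b-r_{ab})\,xy+r_{ab}z^2 .$$

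Let $H_b=\lambda\,\nabla_bg(I)\,A_b$ and $H=\sum_{b\notin I}H_b$. The last expression is at least $-\mathrm{Cov}_I(H_a,H_b)$. Since $A_b^2\le A_b$, we also have $\lambda r_b(\nabla_bg)^2\ge\mathrm{Var}_IH_b$. Summing gives
$$\mathbb E(Lg)^2\ \ge\ (1-\lambda)\,\mathcal D(g,g)+\mathbb E\Big[2\sum_b\mathrm{Var}_IH_b-\mathrm{Var}_IH\Big].\tag{3}$$
The bracket is nonnegative by hypothesis. Applying (3) to eigenfunctions proves the first claim.

For the second claim take $\lambda=1$, so that $\pi=\sum_I\mu_1(I)\,\nu_I$. Let $f=\sum_jc_jf_j$ and $\bar f(I)=\mathbb E_If$. By irreducibility, there is $g$ with $-Lg=\bar f-\mathbb E\bar f$. Then
$$\mathrm{Var}_{\mu_1}\bar f=\mathcal D(\bar f,g)=\mathbb E(Lg)^2.$$
Since $r_b\nabla_b\bar f=\mathrm{Cov}_I(f,A_b)$, we have $\mathcal D(\bar f,g)=\mathbb E\,\mathrm{Cov}_I(f,H)$. By the law of total variance, (3) and the hypothesis,
$$\begin{aligned}\mathrm{Var}_\pi f&=\mathbb E\,\mathrm{Var}_If+2\,\mathcal D(\bar f,g)-\mathbb E(Lg)^2\\ &\le\mathbb E\Big[\mathrm{Var}_I(f+H)-2\sum_b\mathrm{Var}_IH_b\Big]\\ &\le2\sum_jc_j^2\,\mathbb E\,\mathrm{Var}_If_j\ \le\ 2\sum_jc_j^2\,\mathrm{Var}_\pi f_j .\qquad∎\end{aligned}$$

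### 6.2 Extracting a Fair Coin

Fix an $m$-cascade with $m\ge2$, and order its coordinates. A non-root node of depth less than $m$ is *sure* if its pattern has probability 1, and is a *switch* otherwise. For the analysis only, we replace each pattern by an event $E_v$ and a coin.

For a switch $v$, take the first coordinate whose value in the pattern has probability $p<1$. By (C3), $p\le1/2$. Let $E_v$ state that the rest of the pattern occurs and that a new private bit, which is 1 with probability $2p$, equals 1. Put $c_v=1/2$. For every other non-root node, let $E_v$ state that its pattern occurs, and put $c_v=1$. In both cases the pattern has probability $c_v\Pr(E_v)$.

Let $P$ be feasible, and join two of its children if their patterns share a coordinate. The events $E_v$ of these children are extremal for this graph. At depth $m$ this follows from (2). At smaller depths, adjacent patterns disagree on two coordinates by (C2). Neither drops the later of the two, so their events are still disjoint.

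Call a node *open* if $E_u$ holds for every non-root node $u$ on its path from the root. By induction, the open nodes of each depth form a feasible set: they are children of a feasible set, and their patterns have disjoint domains.

Give each node an independent coin that shows heads with probability $c_v$. Declare $v$ alive if its parent is alive, $E_v$ holds, and its coin shows heads. Given the alive nodes of one depth, the old and the new rule produce extremal families with the same graph and the same probabilities. So the set of alive nodes has the same distribution under both rules.

Let $\omega_i$ consist of the coordinates and private bits of layer $i$. Given $\omega=(\omega_1,\dots,\omega_m)$, let $\varphi_v$ be the probability, over the coins, that no node of depth $m$ in the subtree of $v$ is alive when $v$ is declared alive. Put
$$A_v=\mathbf 1_{E_v}\varphi_v,\qquad \tau_v=1-c_v\mathbf 1_{E_v},\qquad \psi_v=\tau_v+c_vA_v .$$
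At depth $m$ we have $\varphi_v=0$ and $\psi_v=\tau_v$. At smaller depths, $\varphi_v$ is the product of $\psi_u$ over the children $u$ of $v$. A sure node has $\psi_v=\varphi_v$. A switch satisfies
$$\tau_vA_v=\tfrac12A_v\qquad\text{and}\qquad\psi_v=\tau_v(1+A_v).\tag{4}$$

### 6.3 Propagating the Variance Bound

A *trunk* is a set $T$ of nodes of depth less than $m$ that contains the root and is closed under taking parents and sure children. Let $\partial T$ be the set of nodes outside $T$ whose parent is in $T$. Write $d(u)$ for the depth of $u$. For $1\le j<m$, put
$$W_{T,j}=\prod_{v\in T,\ d(v)\ge1}\mathbf 1_{E_v}\ \prod_{u\in\partial T,\ d(u)\le j}\tau_u\ \prod_{u\in\partial T,\ d(u)>j}\psi_u .$$
When $\mathbb E\,W_{T,j}>0$, let $\nu_{T,j}$ be the distribution of $\omega$ reweighted by $W_{T,j}$.

Let $U$ be the set of nodes of depth $j$ in $\partial T$; all are switches. For $I\subseteq U$, let $T[I]$ be the least trunk containing $T\cup I$. By (4),
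$$W_{T,j}\,A_I=2^{-|I|}\,W_{T[I],j},\qquad\text{and for } j\ge2,\quad W_{T,j-1}=W_{T,j}\prod_{u\in U}(1+A_u).\tag{5}$$

**Lemma 6.** *Whenever $\nu_{T,j}$ is defined, the functions $A_u$ with $u\in\partial T$ and $d(u)\le j$ are 2-bounded under it.*

*Proof.* We use downward induction on $j$, for all trunks at once.

**Base Case.** For $j=m-1$, every factor of $W_{T,j}$ depends on a single layer, so $\omega_1,\dots,\omega_m$ remain independent. Every function $f$ satisfies
$$\mathrm{Var} f=\sum_{i=1}^m\mathbb E\,\mathrm{Var}\big(\mathbb E[f\mid\omega_{\le i}]\ \big|\ \omega_{<i}\big).$$
It therefore suffices to fix $i$ and $\omega_{<i}$, and to show that the functions $g_u=\mathbb E[A_u\mid\omega_{\le i}]$ of $\omega_i$ are 2-bounded.

Let $\mathcal V$ be the set of children of open nodes of depth $i-1$. Their events are extremal. All nodes of $T$ are open, so the reweighting of $\omega_i$ involves only events of $\mathcal V$. It has the form required by Lemma 4, with $J=T\cap\mathcal V$. There are three kinds of nodes $u$.

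* If $d(u)>i$, then $g_u$ is constant.
* If $d(u)=i$, then $g_u$ is a nonnegative multiple of $1-\mathrm{void}(\{u\})$.
* Suppose that $d(u)<i$. If $E_u$ fails, then $g_u=0$. Otherwise $u$ is open. Once the coins and $\omega_{>i}$ are also fixed, the indicator that no node of depth $m$ is reached from $u$ is $\mathrm{void}(S)$, for a set $S\subseteq\mathcal V$ of descendants of $u$. So $g_u$ is a nonnegative combination of such functions.

The subtrees of the nodes of $\partial T$ are disjoint from each other and from $T$. After negating the functions of the second kind, Lemma 4 shows that all pairwise covariances are nonpositive. Hence the family is 2-bounded.

**Inductive Step.** Let $j\ge2$, and suppose that $\nu_{T,j-1}$ is defined. By (5), so is $\nu=\nu_{T,j}$. Apply Lemma 5 to $\nu$ and $U$, taking as further functions the $A_u$ with $u\in\partial T$ and $d(u)<j$.

By (5), we have $\nu_I=\nu_{T[I],j}$, so the hypothesis of Lemma 5 is the inductive hypothesis for $T[I]$. Also by (5), we have $\pi=\nu_{T,j-1}$. The second part of Lemma 5 gives the claim for $j-1$. ∎

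### 6.4 The Algorithm

*Proof of Theorem 3.* We use induction on $m$. The case $m=1$ is Theorem 2.

For $m\ge2$, let $U$ be the set of switches of depth 1. For $I\subseteq U$, let $w(I)$ be the probability that the alive nodes of $U$ are exactly $I$ and that no node of depth $m$ is alive. The required value is $\Xi(1)$, where $\Xi(\lambda)=\sum_I\lambda^{|I|}w(I)$.

*Computing weights.* By (2), $w(I)=0$ unless the patterns of $I$ have disjoint domains. In that case, $w(I)$ is the product of three numbers:

* the probability that the patterns of $I$ occur;
* the probability that no pattern of $U$ whose domain is disjoint from theirs occurs;
* the value of the $(m-1)$-cascade obtained by merging $I$ and the sure nodes of depth 1 into a new root, and discarding the other subtrees.

By Theorem 2 and induction, $w$ admits an FPRAS.

*Sampling.* Let $T$ be the least trunk. By (4), $w(I)=\mathbb E[W_{T,1}A_I]$, so $w$ is nonincreasing. If $w(\emptyset)=0$, which the FPRAS detects, output 0.

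Otherwise, (5) and Lemma 6 give the hypothesis of Lemma 5 for $\nu=\nu_{T,1}$. Here $\mu_\lambda(I)=\lambda^{|I|}w(I)/\Xi(\lambda)$ and $r_b(I)=\lambda w(I+b)/w(I)\le1$.

Let $n=\max(|U|,2)$ and $0<\lambda\le1-1/n$. The chain with transition matrix $\mathrm{Id}+L/(2n)$ has nonnegative eigenvalues and spectral gap at least $1/(2n^2)$. Also $\mu_\lambda(\emptyset)\ge2^{-n}$. Started at $\emptyset$, it is within distance $\zeta$ of $\mu_\lambda$ after $O(n^2(n+\log(1/\zeta)))$ steps.

We simulate each step with estimates of $w$. Total variation errors add over the steps, so we can sample from $\mu_\lambda$ to any inverse-polynomial accuracy in polynomial time.

*Counting.* Put $\lambda_i=i/n$. Since $\Xi(\lambda)=\mathbb E[W_{T,1}\prod_{u\in U}(1+\lambda A_u)]$, we have $\Xi(\lambda_i)\le e\,\Xi(\lambda_{i-1})$.

For $1\le i<n$, the ratio $\Xi(\lambda_{i-1})/\Xi(\lambda_i)\ge 1/e$ is the mean of $(\lambda_{i-1}/\lambda_i)^{|I|}\in[0,1]$ under $\mu_{\lambda_i}$, with $0^0=1$. The ratio $\Xi(1)/\Xi(\lambda_{n-1})$ is the mean of $\lambda_{n-1}^{-|I|}\in[1,4]$ under $\mu_{\lambda_{n-1}}$.

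Polynomially many samples estimate each of these means with relative error $O(\varepsilon/n)$. Together with an estimate of $\Xi(0)=w(\emptyset)$, they give $\Xi(1)$. The recursion has constant depth, so the running time is polynomial. Taking a median of independent runs gives confidence $1-\delta$. ∎

## 7 Conclusions and Future Work

For FDs with an LHS chain and self-join-free CQs, tameness guarantees an FPRAS for the number of falsifying repairs, and it is necessary unless #BIS has an FPRAS. Together with the scheme of [6], this gives relative approximations of both the relative frequency and its complement in every tame case.

The classification leaves two problems untouched.

1. Among the cases that satisfy (T2) but violate (T1), determine which are equivalent to #BIS and which are NP-hard to approximate.
2. Extend the classification to queries with self-joins.

## Appendix: Proof of Theorem 2

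We express the required probability through a stack process in the style of cycle popping [22]. The process may run for an exponential time. We therefore describe its runs by a small circuit, which we evaluate approximately.

### A.1 A Stack Process

Let $\mathcal X$ be the set of the $n$ coordinates, and assume $\varepsilon\le1$. The required probability is either 0 or at least $1/\Delta$, where $\Delta$ is the product of all denominators in the input.

Give every coordinate a new value $\bot$, used by no pattern, with probability $\eta=\varepsilon/(8n\Delta)$. Scale the other probabilities by $1-\eta$. This changes the answer by at most $n\eta$. It suffices to approximate the new answer with accuracy $\varepsilon/4$, and to output 0 if the estimate is below $1/(2\Delta)$.

For $\mathcal Y\subseteq\mathcal X$, let $\Phi(\mathcal Y)>0$ be the probability that no pattern with domain inside $\mathcal Y$ occurs. Subfamilies are traceable. By telescoping, it thus suffices to approximate $\Phi(\mathcal X)/\Phi(\mathcal X\setminus\{x_1\})$ for a given coordinate $x_1$.

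A *stack* is a sequence $s=(x_1,v_1),\dots,(x_t,v_t)$ of coordinates with values. Its *window* consists of its last $\min(k,t)$ entries. The *candidates* are the patterns that have $x_t$ in their domain and do not disagree with the window. The process starts by pushing $x_1$ with a random value, and continues as follows.

1. If there is no candidate, *halt*.
2. If a candidate $a$ is contained in the window, *pop* $|a|$ entries. This candidate is unique by (2).
3. Otherwise, take the first coordinate outside the window that lies in the domain of every candidate. *Push* it with a fresh random value.

The coordinate in rule 3 exists. Restrict the window to the coordinates common to all candidates. The result is nonempty and strictly contained in every candidate. Definition 3 gives a further common coordinate, which cannot lie in the window.

The coordinates within a window are always distinct. A run *succeeds* if, before the stack becomes empty, it halts or some coordinate appears twice on the stack.

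**Lemma 7.** *The run succeeds with probability $\Phi(\mathcal X)/\Phi(\mathcal X\setminus\{x_1\})$.*

*Proof.* Let $s$ be a reachable stack of height $t$ with distinct coordinates. Applying rule 3 to its prefixes gives the following.

> (∗) A pattern that does not disagree with $s$, and has $x_i$ in its domain, has all of $x_i,\dots,x_t$ in its domain.

For $0\le i\le t$, let $\Phi_i(s)$ be the probability, given the assignment $s$, that no pattern whose domain avoids $x_1,\dots,x_i$ occurs. Note that $\Phi_t(s)=\Phi(\mathcal X\setminus\{x_1,\dots,x_t\})$ is positive and does not depend on the values in $s$.

Start the process at $s$. Let $e_i(s)$ be the probability that it succeeds before entry $t$ is removed, or else removes entries $i$ and $t$ in the same pop. The second alternative is absent for $i=0$. We show by downward induction on $t\le n$ that $e_i(s)=\Phi_i(s)/\Phi_t(s)$.

*The process halts, or pushes a coordinate already on the stack.* Every pattern that meets the stack disagrees with $s$. Otherwise, by (∗), it would be a candidate, and in the second situation it would have more than $k$ coordinates. So both sides equal 1.

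*The process pops $a$.* By (∗), the domain of $a$ is $\{x_j,\dots,x_t\}$ for some $j$. By (∗) and (2), every other pattern that meets the stack disagrees with $s$. So both sides equal 0 for $i<j$ and 1 for $i\ge j$.

*The process pushes a new coordinate $y$.* A *trial* consists of this push and the run until success or the removal of the new entry. If the trial returns to $s$, an independent trial follows.

Put $\Phi'=\Phi(\mathcal X\setminus\{x_1,\dots,x_t,y\})$. By induction, averaged over the value of $y$, one trial produces the event defining $e_i(s)$ with probability $\Phi_i(s)/\Phi'$. The case $i=t$ says that a trial is the last one with probability $\Phi_t(s)/\Phi'$. Dividing gives the claim.

The lemma follows by taking $t=1$ and $i=0$, and averaging over the value of $x_1$. ∎

### A.2 Circuits on Random Sets

Consider finite nonnegative measures on the subsets of $\mathcal X\cup\{\star\}$. Let $\delta_A$ be the unit mass at $A$. Write $|\mu|$ for the total mass, and $\mu[S]$ for the mass of the sets that meet $S$. A *set circuit* has inputs $c\,\delta_A$, with $c\ge0$ rational, and three kinds of gates:

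* the sum $\mu+\mu'$;
* the product $\mu*\mu'$, which is bilinear with $\delta_A*\delta_{A'}=\delta_{A\cup A'}$;
* $\mathrm{mark}_x(\mu)$, which adds $\star$ to every set that contains $x$.

**Lemma 8.** *Given a set circuit with output $\mu$, the number $\mu[\{\star\}]$ admits an FPRAS, with the result written in floating-point notation.*

We keep a small sample at every gate, as is done for automata in [2]. Samples are compressed by the importance sampling of Karp, Luby and Madras [14]. That coverage functions have small sketches is known from [3]. The point here is that the error does not grow with the degree of the circuit.

*Proof.* Gates with the zero measure are easily found and removed. Let $g$ be the number of gates, and let $\xi=c\,\varepsilon/g$ for a small constant $c$.

Total masses are computed by sums and products. In floating-point arithmetic, the logarithmic error at most doubles at each gate, apart from one new rounding error. Mantissas and exponents of polynomial length therefore give every total mass with accuracy $\xi$.

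Put $h_\mu(S)=\mu[S]/|\mu|$. At each gate we keep a weighted list of sets whose function $h$ is a relative approximation of the true one, for all $S$ at once.

* For a product, form all pairwise unions. Since $h_{\mu*\mu'}=h_\mu\oplus h_{\mu'}$, the error is at most the larger of the two input errors, by (1).
* For $\mathrm{mark}_x$, mark the listed sets. The new value of $h$ at $S$ is the old value at $S\cup\{x\}$ if $\star\in S$, and at $S$ otherwise. The error does not increase.
* For a sum, scale the two lists to the computed masses and concatenate them. The new function is a weighted mean of the old ones, so the larger input error grows by $O(\xi)$.

Next we compress the list $(A_i,w_i)$, whose measure we call $\kappa$. Temporarily add a dummy element to every set, so that the total mass is also of the form $\kappa[S]$. Let
$$s_i=\sum_{u\in A_i}\frac{w_i}{\kappa[\{u\}]},\qquad r=\sum_is_i\le n+2 .$$
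Draw $N$ indices independently with probabilities $s_i/r$, and give each drawn set the weight $rw_i/(Ns_i)$.

This gives an unbiased estimate of every $\kappa[S]$. If $A_i$ meets $S$, then $s_i\ge w_i/\kappa[S]$, so each draw contributes at most $r\,\kappa[S]/N$. By the Chernoff bound, accuracy $\xi$ fails with probability $\exp(-\Omega(\xi^2N/r))$. A union bound over the $2^{n+2}$ sets $S$ and the $g$ gates shows that $N=O(n(n+\log(g/\delta))/\xi^2)$ suffices.

The work at one gate consists of polynomially many sums, products and quotients of positive numbers. With polynomial precision, it adds relative error $O(\xi)$ to the weights, and exponentially small total variation error to the draws.

Each gate thus adds $O(\xi)$ to the largest error of its inputs. We output the estimate of $|\mu|$ times that of $h_\mu(\{\star\})$. ∎

### A.3 Completing the Proof

Let the process ignore repeated coordinates and keep running; its rules depend only on the window. Make it halt in two further situations: when the height reaches $n+1$, and when $M=2^J$ consecutive trials from one stack have returned to it. A trial now ends only by halting or by the removal of its entry.

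The first new rule applies only after a repetition, so it does not affect success. The second requires $M$ pushes without the value $\bot$, since pushing $\bot$ causes a halt. It changes the probability of success by at most $(1-\eta)^M$, while that probability is at least $\eta$. A polynomially large $J$ makes the relative change negligible.

Consider a run that starts from a stack with window $W$ and height $t$, and lasts until it halts or entry $t$ is removed. Its *record* is the set of coordinates pushed during the run. The record also contains $\star$ if the run halts, or if some coordinate occupies two positions of height at least $t$ at the same time.

Let $\chi_{W,t}$ be the measure of the records of the halting runs. For $1\le d\le k$, let $\mu_{W,t,d}$ be the measure of the records of the runs whose last pop removes exactly $d$ entries of the starting stack.

If the process halts at once, then $\chi_{W,t}=\delta_{\{\star\}}$. If it pops $a$ at once, then $\mu_{W,t,|a|}=\delta_\emptyset$. In both cases the other measures are zero.

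Otherwise let $x$ be the top coordinate and $y$ the pushed one. Let $y$ take the value $v$ with probability $p_v$, giving the window $W_v$. Put
$$\kappa_d=\delta_{\{y\}}*\sum_vp_v\,\mu_{W_v,t+1,d},\qquad \chi'=\delta_{\{y\}}*\sum_vp_v\,\chi_{W_v,t+1},\qquad\kappa_{k+1}=0 .$$
The trials that return are described by $\kappa_1$. Fewer than $M$ consecutive such trials are described by
$$\sigma=\sum_{i<M}\kappa_1^{*i}=\mathop{\ast}_{j<J}\big(\delta_\emptyset+\kappa_1^{*2^j}\big).$$
A repetition among the positions from $t$ upwards either avoids position $t$ or comes from pushing $x$. Therefore
$$\mu_{W,t,d}=\mathrm{mark}_x(\sigma*\kappa_{d+1}),\qquad \chi_{W,t}=\sigma*\chi'+\delta_{\{\star\}}*\kappa_1^{*M}.$$

For fixed $k$ there are polynomially many pairs $(W,t)$. With repeated squaring, these equations form a set circuit of polynomial size. Let its output $\mu$ be the average of $\chi_{W,1}+\mu_{W,1,1}$ over the initial window $W=(x_1,v)$. Then $\mu[\{\star\}]$ is the probability of success.

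Lemma 8 approximates this number. As it is at least $\eta$, the estimate can be written as a rational of polynomial length. Together with Lemma 7, this proves Theorem 2. ∎
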